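\documentclass[leqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,booktabs,hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ba}{{\bs{\alpha}}}
\newcommand{\bk}{{\bs{k}}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{set}{Definition}
\newtheorem{asu}{Assumption}

\begin{document}

\title[Optimal work for nested integration]{Optimal work for nested integration under Hardy--Krause and boundary growth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, the work needed to approximate $\int f(\int g(\by,\bx)\di\bx)\di\by$ to a tolerance $TOL$ under the hypotheses used for the double-loop randomized quasi-Monte Carlo estimator of Bartuska, Carlon, Espath, Krumscheid, and Tempone. For an outer integrand with boundary growth exponent $A<1/2$ and inner integrands of bounded Hardy--Krause variation, their work exponent is $1/(1-A)+1/2$. We lower it to $4/3$ for every $A<1$, and to $10/9$ if the inner mixed derivatives are square integrable. No adaptive randomized algorithm has a smaller exponent. For the logarithm and for Lipschitz $f$, the same exponents are reached when the outer integrand merely has bounded Hardy--Krause variation. This is achieved by thresholding sparse-grid surpluses, and it is provably beyond the reach of linear rules. These results are cases of one exact formula that covers all integer orders of mixed smoothness, partial joint regularity in $(\by,\bx)$, and weak or strong discretization rates. An application to the expected information gain is included.
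\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
The expected information gain (EIG) of an experiment, like many functionals in risk and decision analysis, is a nested integral
\begin{equation}\label{eq:I}
I=I(g)=\int_{[0,1]^{d_1}}F(\by)\di\by,\qquad F\coloneqq f\circ\bar g,\qquad \bar g(\by)\coloneqq\int_{[0,1]^{d_2}}g(\by,\bx)\di\bx .
\end{equation}
To reach a root mean square error (RMSE) of $TOL$, the double-loop Monte Carlo (MC) method needs work $\cl O(TOL^{-3})$ \cite{Rya03}, and multilevel MC needs $\cl O(TOL^{-2})$ \cite{God20}. Bartuska, Carlon, Espath, Krumscheid, and Tempone \cite{Bar23} used randomized quasi-MC (rQMC) rules in both loops. Their smoothness hypotheses concern only the function $F$ and the individual slices $g(\by,\cdot)$. The function $F$ satisfies Owen's boundary growth condition with exponent $A<1/2$, and the Hardy--Krause variation $V_{\rm HK}$ of each slice is at most a multiple of $|\bar g(\by)|$. If $g$ is available through approximations with cost $h^{-\gamma}$ and weak error $h^\eta$, the work of their rDLQMC estimator is almost
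\[
TOL^{-\left(\frac1{1-A}+\frac12+\frac\gamma\eta\right)}
\]
\cite[Proposition~5]{Bar23}. The exponent falls to $10/9+\gamma/\eta$ if both $F$ and the slices have bounded generalized Hardy--Krause variation $V_{\rm GHK}$ \cite[Corollary~1]{Bar23}, which excludes unbounded $F$.

Later works obtained smaller exponents from stronger hypotheses. The multilevel estimator of \cite{Bar24} has exponent $1/(1-A)$ for exact sampling, and $8/9$ for highly regular integrands. The sparse tensor estimator of \cite{Kaa24} has exponent $1$ for the EIG. Both use regularity of $g$ in $\by$, as does nested kernel quadrature \cite{Che25a}. The median estimator of \cite{Bar26} converges superpolynomially if $F$ and the slices are analytic. To our knowledge, the bounds of \cite{Bar23} have remained the best available under its hypotheses.

This work introduces a thresholded multilevel (TML) estimator, bounds its work (Proposition~\ref{prop:work}), and proves a matching lower bound for all adaptive randomized algorithms (Proposition~\ref{prop:lower}). Table~\ref{tab} lists the consequences for first-order smoothness, none of which needs regularity of $g$ in $\by$. The general result also allows higher orders, as well as any number $t$ of derivatives of $g$ in $\by$ up to the smoothness of $F$. It therefore gives the exact value of the additional regularity used in the later works.

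\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\toprule
$F$ & slices & discretization & earlier exponent & optimal exponent\\
\midrule
growth $A$ & $V_{\rm HK}$ & weak & $\frac1{1-A}+\frac12+\frac\gamma\eta$, $A<\frac12$ & $\frac43+\frac\gamma\eta$, $A<1$\\
growth $A$ & $V_{\rm GHK}$ & weak & $\frac1{1-A}+\frac13+\frac\gamma\eta$, $A<\frac12$ & $\frac{10}9+\frac\gamma\eta$, $A<1$\\
$V_{\rm HK}$ & $V_{\rm HK}$ & weak & $\frac32+\frac\gamma\eta$ & $\frac43+\frac\gamma\eta$\\
$V_{\rm HK}$ & $V_{\rm GHK}$ & weak & $\frac43+\frac\gamma\eta$ & $\frac{10}9+\frac\gamma\eta$\\
$V_{\rm GHK}$ & $V_{\rm GHK}$ & strong & $\frac{10}9+\frac\gamma\eta$ & $\max\{\frac{10}9,\frac23(1+\frac\gamma\eta),\frac\gamma\eta\}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Exponents of $TOL^{-1}$ in the work. The earlier ones follow from the analysis in \cite{Bar23}; see also \cite[Section~2.5]{Bar24}. Rows three and four are stated for $f=\log$. In the last row, the earlier bound needs only a weak rate, and we show that it is optimal if nothing more is known.}
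\label{tab}
\end{table}

Two mechanisms are responsible for the first four rows. Boundary singularities have a known location, so a dyadic decomposition of the cube removes them at logarithmic cost. A function of bounded variation, however, can change abruptly anywhere. At a given resolution it has either a few large increments, which coarse inner estimates already reveal, or many small ones, which can be subsampled. A threshold separates the two situations. Proposition~\ref{prop:linear} shows that some nonlinear step is indispensable: on these classes, linear rules cannot improve the exponents $3/2$ and $4/3$.

The ingredients have a long history. We use sparse grids \cite{Smo63}, multilevel sampling \cite{Hei98,Gil08} with randomly included corrections \cite{Rhe15}, and medians of independent estimates, which were applied to nested integrals in \cite{Bar26}. Sparse grids whose function values have variable MC accuracy appear in \cite{Dop18}. Boundary growth is treated by importance sampling in \cite{Pan25,Bar26}. Thresholding, and the reason why it outperforms linear methods, come from nonparametric statistics \cite{Don90,Don94}. The lower bounds use Bakhvalov's averaging over bump functions; see \cite{Nov88}. Our contribution is the estimator built from these tools and the exact exponents.

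Section~\ref{sec:overview} introduces the function classes and quadrature rules. Section~\ref{sec:nested} contains the estimator, its analysis, and the lower bounds. Section~\ref{sec:EIG} treats the EIG, and Section~\ref{sec:conclusion} concludes. Three auxiliary proofs are given in the appendices.

\section{Brief overview of regularity classes and randomized sparse-grid integration}\label{sec:overview}
The letters $C$, $c$, and $\kappa$ denote positive constants whose values may change. They may depend on the dimensions and on the parameters and constants in the assumptions. They never depend on the tolerance, a level, or the individual integrand.

\subsection{Mixed smoothness and boundary growth}
We write $\ba\le r$ for $\ba\in\{0,\ldots,r\}^d$ and set
\[
\|\varphi\|_{r,p}\coloneqq\sum_{\ba\le r}\|\partial^\ba\varphi\|_{L^p([0,1]^d)},\qquad
\D^\ba\varphi(\bs z)\coloneqq\Big(\prod_{i=1}^d\min(z_i,1-z_i)^{\alpha_i}\Big)\partial^\ba\varphi(\bs z).
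\]
For $r\geq1$, functions with finite norm are always taken to be continuous. As in \cite{Bar23}, we use $V_{\rm HK}$ and $V_{\rm GHK}$ for functions with continuous mixed first derivatives. The fundamental theorem of calculus, applied in each variable, gives the standard bounds
\begin{equation}\label{eq:HK}
\|\varphi-\textstyle\int\varphi\|_{1,1}\le CV_{\rm HK}(\varphi),\qquad \|\varphi\|_{1,2}\le CV_{\rm GHK}(\varphi).
\end{equation}

Let $\cl B$ be the family of boxes all of whose sides have the form $[2^{-n-1},2^{-n}]$ or $[1-2^{-n},1-2^{-n-1}]$ with $n\ge1$. These boxes tile $(0,1)^d$, and $\sum_{B\in\cl B}|B|^a<\infty$ for every $a>0$. Let $T_B$ map $[0,1]^d$ onto $B$ by scaling and shifting each coordinate, and define
\[
\|\varphi\|_{r,p,A}\coloneqq\sup_{B\in\cl B}|B|^A\|\varphi\circ T_B\|_{r,p}.
\]
This quantity decreases with $A$. On $B$, the number $\min(z_i,1-z_i)$ is at least the $i$th side length, so
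\begin{equation}\label{eq:scale}
|\partial^\ba(\varphi\circ T_B)|\le|\D^\ba\varphi|\circ T_B .
\end{equation}
Owen's boundary growth condition \cite{Owe06}, with exponents $A_i>0$, reads
\begin{equation}\label{eq:Owen}
|\D^\ba\varphi(\bs z)|\le b\prod_{i=1}^d\min(z_i,1-z_i)^{-A_i},\qquad\ba\le1 .
\end{equation}
By \eqref{eq:scale}, it implies $\|\varphi\|_{1,2,A}\le2^db$ for $A\ge\max_iA_i$. We also have
\begin{equation}\label{eq:embed}
\|\varphi\|_{0,q,1/q}\le\|\varphi\|_{L^q},\qquad\|\varphi\|_{1,p,0}\le C\|\varphi\|_{1,p}.
\end{equation}
The first bound is a change of variables. For the second, a differentiated variable contributes its side length to the power $1-1/p\ge0$. In an undifferentiated variable, the mean over the side is at most the supremum, which is controlled by the univariate $W^{1,p}$ norm.

\subsection{Randomized hierarchical surpluses}
Fix an integer $r\ge1$, and let $U$ be uniform on $[0,1]$. Let $\cl P$ be the interpolatory quadrature rule on $[0,1]$ with nodes $(i+U)/r$, $0\le i<r$. It is exact for polynomials of degree less than $r$, and its weights are bounded uniformly in $U$. Set
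\[
\cl P'\varphi\coloneqq\tfrac12\cl P[\varphi(\cdot/2)]+\tfrac12\cl P[\varphi((1+\cdot)/2)]-\cl P\varphi .
\]
Level $k=0$ has the single cell $[0,1]$ and the functional $\cl P$. Level $k\ge1$ has $2^{k-1}$ equal cells. Its functionals apply $\cl P'$ to the restriction of $\varphi$ to a cell, rescaled to $[0,1]$.

In dimension $d$ we take tensor products, with independent $\bs U=(U_1,\ldots,U_d)$. A level $\bk\in\mathbb N_0^d$ then has $N_\bk=\prod_i2^{\max(k_i-1,0)}$ cells. The functional $c_{\bk j}$ of the $j$th cell is called a \emph{surplus of order $r$} and uses at most $(3r)^d$ function values. We write $\avg{\cdot}$ for the average over $1\le j\le N_\bk$. At most $(n+2)^d$ levels satisfy $N_\bk\le2^n$, and therefore
\begin{equation}\label{eq:tail}
\sum_{N_\bk>N}N_\bk^{-r}\le CN^{-r}(\log2N)^d,\qquad N\ge1 .
\end{equation}
We will also use the elementary inequality
\begin{equation}\label{eq:l2}
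\avg{a_j^2}^{1/2}\le N_\bk^{1/p-1/2}\avg{|a_j|^p}^{1/p},\qquad1\le p\le2 .
\end{equation}

\begin{lem}[Size of the surpluses]\label{lem:surplus}
Let $1\le p<\infty$ and $\|\varphi\|_{r,p}<\infty$. For every value of $\bs U$,
\begin{equation}\label{eq:surplus}
\int\varphi=\sum_\bk\avg{c_{\bk j}(\varphi)},\qquad\avg{|c_{\bk j}(\varphi)|^p}^{1/p}\le CN_\bk^{-r}\|\varphi\|_{r,p}.
\end{equation}
Next, let $0\le t\le r$ and $2\le q<\infty$. Let $\xi$ be a measurable random function, independent of $\bs U$, with $\E[|\partial^\ba\xi(\bs z)|^2]^{1/2}\le W(\bs z)$ for all $\bs z$ and $\ba\le t$. If $t\ge1$, assume that these derivatives are continuous. Then
\begin{equation}\label{eq:noise}
\E\avg{\E[c_{\bk j}(\xi)^2\mid\bs U]^{q/2}}\le\left(CN_\bk^{-t}\|W\|_{L^q}\right)^q .
\end{equation}
\end{lem}
The proof is a Peano kernel argument; see Appendix~\ref{app:surplus}.

\subsection{Randomized quadrature for the inner integral}
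For an integer $s\ge1$ and $1\le u\le2$, let
\[
\sigma\coloneqq s+1-1/u,\qquad\beta\coloneqq1/\sigma .
\]
The rate $\sigma$ in the next lemma is classical. We include a proof because we also need an almost sure bound.

\begin{lem}[Inner rule]\label{lem:rule}
For every power of two $M$, there is a random quadrature rule $Q_M$ with at most $CM(\log2M)^d$ nodes that is exact for constants and satisfies
\[
|Q_M\varphi-\textstyle\int\varphi|\le CM^{-1/2}\|\varphi\|_{s,u}\ \text{ a.s.},\qquad
\E[|Q_M\varphi-\textstyle\int\varphi|^2]^{1/2}\le CM^{-\sigma}(\log2M)^d\|\varphi\|_{s,u}.
\]
\end{lem}
\begin{proof}
Let $\|\varphi\|_{s,u}=1$, and use the expansion \eqref{eq:surplus} with surpluses of order $s$. Levels with $N_\bk\le M$ are summed exactly. Levels with $N_\bk>M^2$ are dropped, which by \eqref{eq:tail} causes an error of at most $CM^{-2s}(\log2M)^d$, where $2s\ge\sigma$.

On each remaining level, split the $N=N_\bk$ cells into $M$ groups of equal size. Draw one cell uniformly and independently from each group, and average the surpluses drawn. This average is unbiased for $\avg{c_{\bk j}(\varphi)}$. Its absolute value is at most
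\[
\Big(M^{-1}\sum_{j=1}^N|c_{\bk j}(\varphi)|^u\Big)^{1/u}\le CM^{-1/u}N^{1/u-s}\le CM^{-s}.
\]
By \eqref{eq:l2}, its variance is at most $M^{-1}\avg{c_{\bk j}(\varphi)^2}\le CM^{-1}N^{2/u-1-2s}\le CM^{-2\sigma}$. Summing over the at most $C(\log2M)^d$ levels proves both bounds. All surpluses with $\bk\ne\bs0$ annihilate constants.
\end{proof}

\begin{rmk}[Scrambled Sobol' points]
For $s=1$ and $u\in\{1,2\}$, the average over $M$ scrambled Sobol' points can serve as $Q_M$. Its error is almost surely $\cl O(M^{-1}(\log 2M)^{d-1}V_{\rm HK}(\varphi))$, and its variance is $\cl O(M^{-3}(\log 2M)^{d-1}V_{\rm GHK}(\varphi)^2)$ \cite{Dic13}. These two cases give $\beta=1$ and $\beta=2/3$.
\end{rmk}

\section{Nested integration}\label{sec:nested}
\subsection{Estimator and notation}
We fix integers $r,s\ge1$ and $t\ge0$, and real numbers
\[
1\le p\le2\le q<\infty,\qquad1\le u\le2,\qquad0\le A<1,\qquad b,b_1\ge1,\qquad0<\delta_0\le1 .
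\]
We set $\rho\coloneqq1/p-1/q$ and $\mu\coloneqq1/p-1/2$, so that $0\le\mu\le\rho<1$. We require $r-t\ge\rho$. This is automatic in the case of main interest, $t=0$. All functions are assumed measurable.

\begin{asu}[Regularity of the outer integrand]\label{asu:outer}
The function $F$ in \eqref{eq:I} satisfies $\|F\|_{r,p,A}\le b$.
\end{asu}

\begin{asu}[Regularity of the inner integrand]\label{asu:inner}
There are functions $V$, $v$, and $w$ such that $\|w\|_{0,q,A}\le b$ and, for all $\by\in(0,1)^{d_1}$ and $\ba\le t$,
\[
g(\by,\bx)=\bar g(\by)+V(\by)v(\by,\bx),\qquad\int v(\by,\bx)\di\bx=0,\qquad\|\D_{\by}^\ba v(\by,\cdot)\|_{s,u}\le b_1 .
\]
Moreover, for $|z|\le\delta_0$, the function $H(\by,z)\coloneqq f(\bar g(\by)+zV(\by))$ is defined and satisfies
\[
\begin{cases}
|H(\by,z)-H(\by,0)|\le w(\by)|z|&\text{if }t=0,\\
|\D_{\by}^\ba\partial_z^mH(\by,z)|\le w(\by)\quad\text{for }\ba\le t,\ 1\le m\le d_1t+1,&\text{if }t\ge1 .
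\end{cases}
\]
If $t\ge1$, the indicated derivatives of $v$ and $H$ are jointly continuous.
\end{asu}

For $t=0$, the choice $V=\bar g$ corresponds to the inverse inequality of \cite{Bar23}, and then $w$ is constant for $f=\log$. If $f$ is globally Lipschitz, no inverse inequality is needed: one can take $V(\by)=\|g(\by,\cdot)-\bar g(\by)\|_{s,u}$ and $w$ proportional to $V$.

\begin{asu}[Sampling model]\label{asu:disc}
One of the following holds. In the last two cases, $\gamma,\eta>0$, and one evaluation of $g_h$, $0<h\le1$, costs $h^{-\gamma}$.
\begin{itemize}
\item[(E)] \emph{Exact sampling.} The function $g$ satisfies Assumptions~\ref{asu:outer} and~\ref{asu:inner}, and each evaluation has unit cost.
\item[(W)] \emph{Weak rate.} Every $g_h$ satisfies Assumptions~\ref{asu:outer} and~\ref{asu:inner}, and $|I(g_h)-I(g)|\le bh^\eta$.
\item[(S)] \emph{Strong rate.} The function $g$ satisfies Assumptions~\ref{asu:outer} and~\ref{asu:inner}, and $g_h=\bar g+Vv_h$ with $\|\D_{\by}^\ba(v_h-v)(\by,\cdot)\|_{s,u}\le b_1h^\eta$ for all $\by$ and $\ba\le t$. These derivatives are jointly continuous if $t\geq1$.
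\end{itemize}
\end{asu}
Model (W) is that of \cite{Bar23}. Conditions of type (S) are usual in multilevel QMC analysis \cite{Kuo15}. The \emph{work} of an algorithm is the expected total cost of its evaluations. An algorithm knows $f$ and the constants, but not $V$, $v$, or $w$.

We define the estimator in cases (E) and (S); case (W) will be reduced to (E). Put $\beta_*\coloneqq\beta$ in case (E) and $\beta_*\coloneqq\max\{\beta,\gamma/\eta\}$ in case (S).

\begin{lem}[Inner approximations]\label{lem:inner}
For every $\ell\ge0$, there is a random function $F_\ell$, one value of which costs at most $Cb_1^\kappa(1+\ell)^\kappa2^{\beta_*\ell}$, such that
\[
\E[|\D^\ba(F_\ell-F)(\by)|^2]^{1/2}\le C2^{-\ell}w(\by),\qquad\ba\le t .
\]
The derivatives are continuous if $t\ge1$. Here $C$ and $\kappa$ do not depend on $b_1$, and the estimate at $\by$ uses the bounds on $v$ and $v_h$ only at $\by$.
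\end{lem}
\begin{proof}
Let $\delta_1\coloneqq\delta_0/(6b_1)$. For $i\ge0$, Lemma~\ref{lem:rule} provides a rule $Q^{(i)}$ with at most $C\delta_1^{-\kappa}(1+i)^\kappa2^{\beta i}$ nodes whose error on the unit ball of $\|\cdot\|_{s,u}$ is at most $\delta_1$ almost surely and at most $2^{-i}$ in root mean square. Let $n$ be the least nonnegative integer with $3b_1(1+n)2^{-n}\le2^{-\ell}$, so that $2^n\le Cb_1^2(1+\ell)2^\ell$. With $h_i^\eta\coloneqq\delta_12^{-i}$, set
\[
F_\ell(\by)\coloneqq f\Big(Q^{(n)}g_{h_0}(\by,\cdot)+\sum_{i=1}^nQ^{(n-i)}(g_{h_i}-g_{h_{i-1}})(\by,\cdot)\Big),
\]
using the same rules for all $\by$. In case (E), we read $g_h=g$ and omit the sum. In case (S), the $i$th term costs at most $Cb_1^\kappa(1+n)^\kappa2^{\beta(n-i)+i\gamma/\eta}$. The cost bound follows in both cases.

The rules are exact for constants, so the argument of $f$ equals $\bar g+V\zeta$, where
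\[
\zeta=\textstyle\int(v_{h_n}-v)+(Q^{(n)}-\int)v_{h_0}+\sum_{i=1}^n(Q^{(n-i)}-\int)(v_{h_i}-v_{h_{i-1}}).
\]
Apply $\D_{\by}^{\bs\nu}$ with $\bs\nu\le t$. The three kinds of integrands then have $\|\cdot\|_{s,u}$ norms at most $b_1\delta_12^{-n}$, $2b_1$, and $3b_12^{-i}$. Hence
\begin{equation}\label{eq:zeta}
|\D^{\bs\nu}\zeta|\le6b_1\delta_1=\delta_0\ \text{ a.s.},\qquad\E[|\D^{\bs\nu}\zeta|^2]^{1/2}\le3b_1(1+n)2^{-n}\le2^{-\ell}.
\end{equation}
Since $F_\ell-F=H(\cdot,\zeta)-H(\cdot,0)$, this proves the claim for $t=0$. For $t\ge1$, write
\[
(F_\ell-F)(\by)=\zeta(\by)\int_0^1\partial_zH(\by,\theta\zeta(\by))\di\theta .
\]
By the product and chain rules, $\D^\ba$ of the right-hand side is the integral of a finite sum of terms. Each term is a derivative of $H$ bounded by $w$, times a power of $\theta$, times one or more factors $\D^{\bs\nu}\zeta$ with $\bs\nu\le t$. We bound one such factor in mean square and the others by $\delta_0\le1$, using \eqref{eq:zeta}.
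\end{proof}

Let $0<\epsilon\le1/4$ be an accuracy parameter, and let $\cl L\coloneqq\log(1/\epsilon)$. The estimator is built in three steps.

\emph{Step 1: folding.} For a function $\varphi$ on $(0,1)^{d_1}$, define a function on $[0,1]^{d_1}$ by
\begin{equation}\label{eq:fold}
\tilde\varphi\coloneqq\sum_{B\in\cl B,\ |B|\ge\epsilon^{2/(1-A)}}|B|\,\varphi\circ T_B .
\end{equation}
The sum has at most $C\cl L^{d_1}$ terms, and each omitted box satisfies $|B|^{1-A}\le\epsilon|B|^{(1-A)/2}$. Since $A<1$, it follows that
\begin{equation}\label{eq:foldbounds}
\|\tilde F\|_{r,p}\le C,\qquad\|\tilde w\|_{L^q}\le C,\qquad|I-\textstyle\int\tilde F|\le C\epsilon .
\end{equation}

\emph{Step 2: estimated surpluses.} We use surpluses of order $r$ in dimension $d_1$ and abbreviate $c_{\bk j}\coloneqq c_{\bk j}(\tilde F)$. Let $X_{\bk j\ell}$ be the median of $2\lceil q\rceil-1$ copies of $c_{\bk j}(\tilde F_\ell)$. The copies share $\bs U$, and their inner rules are independent of each other and of $\bs U$.

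\emph{Step 3: thresholding.} Write $N=N_\bk$, and let $\tau\coloneqq N^{-t}2^{-\ell}$ be the noise level. Define estimates $Y_{\bk j\ell}$ and numbers $\delta_{\bk\ell}$ as follows.
\begin{itemize}
\item[(a)] If $\tau\ge N^{-r+\rho}$, let $Y_{\bk j\ell}\coloneqq0$ and $\delta_{\bk\ell}\coloneqq N^{-r+\mu}$.
\item[(b)] If $N^{-r}<\tau<N^{-r+\rho}$, write $\tau=N^{-r+\theta\rho}$ with $0<\theta<1$, and let
\[
\lambda\coloneqq N^{-r+\theta/p},\qquad Y_{\bk j\ell}\coloneqq X_{\bk j\ell}\mathbf 1_{\{|X_{\bk j\ell}|>\lambda\}},\qquad\delta_{\bk\ell}\coloneqq N^{-r+\theta\mu}.
\]
\item[(c)] Otherwise, let $Y_{\bk j\ell}\coloneqq X_{\bk j\ell}$ and $\delta_{\bk\ell}\coloneqq\tau$.
\end{itemize}
Because $r-t\ge\rho$, the level $\ell=0$ belongs to case (a), so $Y_{\bk j0}=0$. As a function of $\log\tau$, the number $\log\delta_{\bk\ell}$ is continuous and piecewise linear with slopes in $[0,1]$. Consequently,
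\begin{equation}\label{eq:delta}
\delta_{\bk\ell}\le\tau\le2^{-\ell},\qquad\delta_{\bk\ell}\le\delta_{\bk,\ell-1}\le2\delta_{\bk\ell}.
\end{equation}

\begin{set}[TML estimator]
Let $L_\bk\coloneqq\min\{\ell\ge0:\delta_{\bk\ell}\le\epsilon\}$ and $\pi_{\bk\ell}\coloneqq\min\{1,4\delta_{\bk\ell}^2/(N_\bk\epsilon^2)\}$. Let $\chi_{\bk j\ell}$ be Bernoulli variables with means $\pi_{\bk\ell}$, independent of each other and of all other randomness. The TML estimator is
\begin{equation}\label{eq:TML}
I_{\rm TML}\coloneqq\sum_{N_\bk\le\epsilon^{-2}}\ \sum_{\ell=1}^{L_\bk}\frac1{N_\bk}\sum_{j=1}^{N_\bk}\frac{\chi_{\bk j\ell}}{\pi_{\bk\ell}}\left(Y_{\bk j\ell}-Y_{\bk j,\ell-1}\right).
\end{equation}
\end{set}
A term is computed only if $\chi_{\bk j\ell}=1$ and $(\bk,\ell)$ is not in case (a); in case (a) both estimates vanish. The selected indices can be generated directly, as a uniform subset of binomial size. No evaluation point depends on the integrand. The sum involves at most $C\cl L^{d_1}$ levels $\bk$, and $L_\bk\le C\cl L$ by \eqref{eq:delta}. Let $\cl F$ be the $\sigma$-field generated by $\bs U$ and all inner rules, including those that are never used.

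\subsection{Bias error analysis}
\begin{lem}[Error of the thresholded surpluses]\label{lem:threshold}
In cases {\rm(E)} and {\rm(S)}, for all $\bk$ and $\ell$,
\[
\E\avg{|Y_{\bk j\ell}-c_{\bk j}|^2}\le C\delta_{\bk\ell}^2 .
\]
\end{lem}
\begin{proof}
We suppress $\bk$ and $\ell$ and put $Z_j\coloneqq X_j-c_j$. We first show that
\begin{equation}\label{eq:two}
\avg{|c_j|^p}\le CN^{-rp},\qquad\E\avg{|Z_j|^q}\le C\tau^q .
\end{equation}
The first bound follows from \eqref{eq:surplus} and \eqref{eq:foldbounds}. For the second, let $\xi\coloneqq\tilde F_\ell-\tilde F$ and $\varsigma_j^2\coloneqq\E[c_j(\xi)^2\mid\bs U]$. By Lemma~\ref{lem:inner} and \eqref{eq:scale}, the bound \eqref{eq:noise} applies with $W=C2^{-\ell}\tilde w$ and gives $\E\langle\varsigma_j^q\rangle\le C\tau^q$. If $|Z_j|>x\varsigma_j$, then at least $m=\lceil q\rceil$ of the $2m-1$ copies have an error larger than $x\varsigma_j$. Chebyshev's inequality and conditional independence give
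\[
\mathbb P(|Z_j|>x\varsigma_j\mid\bs U)\le\binom{2m-1}mx^{-2m}.
\]
Since $2m>q$, we obtain $\E[|Z_j|^q\mid\bs U]\le C\varsigma_j^q$, and \eqref{eq:two} follows.

Case (a) now follows from \eqref{eq:l2}, and case (c) from H\"older's inequality. In case (b), we claim that
\begin{equation}\label{eq:hard}
|Y_j-c_j|\le\min\{|c_j|,2\lambda\}+2|Z_j|\mathbf 1_{\{|Z_j|>\lambda/2\}} .
\end{equation}
If $|X_j|\le\lambda$, the error is $|c_j|$, and either $|c_j|\le2\lambda$ or $|Z_j|\geq|c_j|-\lambda>|c_j|/2>\lambda$. If $|X_j|>\lambda$, the error is $|Z_j|$, and either $|Z_j|>\lambda/2$ or $|Z_j|\le\lambda/2<|c_j|$. This proves \eqref{eq:hard}. As $p\le2\le q$, the bounds \eqref{eq:two} and \eqref{eq:hard} yield
\[
\E\avg{|Y_j-c_j|^2}\le C\left(\lambda^{2-p}N^{-rp}+\lambda^{2-q}\tau^q\right).
\]
Both terms in parentheses equal $N^{-2r+\theta(2/p-1)}=\delta_{\bk\ell}^2$.
\end{proof}

\begin{prop}[Conditional bias of the TML estimator]\label{prop:bias}
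In cases {\rm(E)} and {\rm(S)},
\[
\E\left[|\E[I_{\rm TML}\mid\cl F]-I|^2\right]^{1/2}\le C\epsilon\cl L^{d_1}.
\]
\end{prop}
\begin{proof}
After conditioning on $\cl F$, the sum over $\ell$ in \eqref{eq:TML} telescopes. By \eqref{eq:surplus},
\[
\E[I_{\rm TML}\mid\cl F]-I=\sum_{N_\bk\le\epsilon^{-2}}\avg{Y_{\bk jL_\bk}-c_{\bk j}}-\sum_{N_\bk>\epsilon^{-2}}\avg{c_{\bk j}}+\Big(\int\tilde F-I\Big).
\]
By Lemma~\ref{lem:threshold} and the choice of $L_\bk$, each term of the first sum has root mean square at most $C\epsilon$. The other two contributions are at most $C\epsilon$ in absolute value by \eqref{eq:tail}, \eqref{eq:surplus}, and \eqref{eq:foldbounds}.
\end{proof}

\subsection{Statistical error analysis}
\begin{prop}[Conditional variance of the TML estimator]\label{prop:variance}
In cases {\rm(E)} and {\rm(S)},
\[
\E\left[\mathbb V[I_{\rm TML}\mid\cl F]\right]\le C\epsilon^2\cl L^{d_1+1}.
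\]
\end{prop}
\begin{proof}
The variables $\chi_{\bk j\ell}$ are independent, so the left-hand side equals
\[
\sum_{N_\bk\le\epsilon^{-2}}\sum_{\ell=1}^{L_\bk}\frac{1-\pi_{\bk\ell}}{N_\bk\pi_{\bk\ell}}\,\E\avg{|Y_{\bk j\ell}-Y_{\bk j,\ell-1}|^2}.
\]
Terms with $\pi_{\bk\ell}=1$ vanish. In every other term, $N_\bk\pi_{\bk\ell}=4\delta_{\bk\ell}^2/\epsilon^2$, and the expectation is at most $C\delta_{\bk\ell}^2$ by Lemma~\ref{lem:threshold} and \eqref{eq:delta}. Each of the at most $C\cl L^{d_1+1}$ terms is thus at most $C\epsilon^2$.
\end{proof}

\subsection{Optimal work allocation}
For $a>0$, define the nondecreasing function
\begin{equation}\label{eq:Lambda}
\Lambda(a)\coloneqq\max\left\{a,\ \frac{1+(r-t)a}{r+\frac12},\ \frac{1+\left(r-t-\frac1p+\frac1q\right)a}{r+1-\frac1p}\right\}.
\end{equation}
With $\beta=1/(s+1-1/u)$ as before, set
\begin{equation}\label{eq:Lambdastar}
\Lambda^*\coloneqq\begin{cases}\Lambda(\beta)&\text{in case (E)},\\ \Lambda(\beta)+\gamma/\eta&\text{in case (W)},\\ \Lambda(\max\{\beta,\gamma/\eta\})&\text{in case (S)}.\end{cases}
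\end{equation}
The next proposition and its converse, Proposition~\ref{prop:lower}, are the main result.

\begin{prop}[Work of the TML estimator]\label{prop:work}
Under Assumption~\ref{asu:disc}, the TML estimator attains an RMSE of at most $TOL$ with work
\[
\cl O\left(TOL^{-\Lambda^*}\log(TOL^{-1})^\kappa\right)
\]
as $TOL\to0$. In case {\rm(W)}, it is applied to $g_h$ with $h=\epsilon^{1/\eta}$.
\end{prop}
\begin{proof}
Consider cases (E) and (S), and write $\Lambda=\Lambda(\beta_*)$. By Propositions~\ref{prop:bias} and~\ref{prop:variance}, the RMSE is at most $C\epsilon\cl L^{d_1}$. It therefore suffices to take $\epsilon=c\,TOL/\log(TOL^{-1})^{d_1}$ and to bound the work by $C\epsilon^{-\Lambda}\cl L^\kappa$.

Fix $(\bk,\ell)$ in case (b) or (c), with $1\le\ell\le L_\bk$. Write $N=N_\bk$ and $\delta=\delta_{\bk\ell}$. The expected number of computed terms is $n=\min\{N,4\delta^2/\epsilon^2\}$. We have $n\ge1$, because $2\delta\ge\delta_{\bk,\ell-1}>\epsilon$. By Lemma~\ref{lem:inner}, each term costs at most $C2^{\beta_*\ell}\cl L^\kappa$. We claim that
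\begin{equation}\label{eq:key}
n\,2^{\beta_*\ell}\le\left(\sqrt n/\delta\right)^\Lambda\qquad\text{for all }1\le n\le N .
\end{equation}
Since $n^{1-\Lambda/2}$ is monotone in $n$, only $n=1$ and $n=N$ need to be checked. For $n=1$, the claim follows from $\delta\le2^{-\ell}$ and $\Lambda\ge\beta_*$.

Let $n=N$. In case (b), we have $2^\ell=N^{r-t-\theta\rho}$, and the claim reads
\[
1+(r-t-\theta\rho)\beta_*\le\Lambda\left(r+\tfrac12-\theta\mu\right).
\]
Both sides are affine in $\theta$. The inequality holds at $\theta=0$ and at $\theta=1$ by the second and third entries of \eqref{eq:Lambda}. In case (c), we have $\delta=\tau=\vartheta N^{-r}$ with $\vartheta\le1$, and so
\[
N2^{\beta_*\ell}=N^{1+(r-t)\beta_*}\vartheta^{-\beta_*}\le N^{(r+1/2)\Lambda}\vartheta^{-\Lambda}=(\sqrt N/\delta)^\Lambda .
\]
This proves \eqref{eq:key}. Our value of $n$ satisfies $\sqrt n/\delta\le2/\epsilon$, so the pair $(\bk,\ell)$ costs at most $C\epsilon^{-\Lambda}\cl L^\kappa$. There are at most $C\cl L^{d_1+1}$ pairs.

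In case (W), we apply case (E) to $g_h$. This adds at most $b\epsilon$ to the error and multiplies the work by $\epsilon^{-\gamma/\eta}$.
\end{proof}

By Chebyshev's inequality, the same order of work gives an error below $TOL$ with any fixed confidence. We now specialize to the setting of \cite{Bar23}. In the next statement, (H1) is the inverse inequality of that paper, and (H2) with $q=2$ bounds the expectations that appear in its variance estimate \cite[Proposition~4]{Bar23}. Its conditions on $f'''$ are not needed.

\begin{cor}[Work under Hardy--Krause and boundary growth conditions]\label{cor:HK}
Let $|I(g_h)-I(g)|\le Ch^\eta$, let one evaluation of $g_h$ cost $h^{-\gamma}$, and assume the following uniformly in $h$.
\begin{itemize}
\item[(H1)] For all $\by$, $\bar g_h(\by)\neq0$ and $V_{\rm HK}(g_h(\by,\cdot))\le C|\bar g_h(\by)|$.
\item[(H2)] The function $|f''|$ is monotonic, and $\bar g_hf'(\bar g_h)$ and $\bar g_h^2f''((1\pm\delta_0)\bar g_h)$ are bounded in $L^q$ with $q=2$, for some $0<\delta_0<1$.
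\item[(H3)] The function $f\circ\bar g_h$ satisfies \eqref{eq:Owen} with $\max_iA_i<1$, or it has bounded $V_{\rm GHK}$.
\end{itemize}
Then, up to logarithmic factors, the work of the TML estimator is $\cl O(TOL^{-4/3-\gamma/\eta})$. If {\rm(H1)} holds with $V_{\rm GHK}$, it is $\cl O(TOL^{-10/9-\gamma/\eta})$.

Both bounds remain true if {\rm(H3)} is replaced by bounds on $\sup|f\circ\bar g_h|$ and $V_{\rm HK}(f\circ\bar g_h)$, provided that {\rm(H2)} holds with $q=3$ and $q=6$, respectively. For $f=\log$, it holds with every $q$.
\end{cor}
\begin{proof}
Take $r=s=1$, $t=0$, $V=\bar g_h$, and $v=g_h/\bar g_h-1$. By \eqref{eq:HK}, the bound on $v$ holds with $u=1$ or $u=2$, so $\beta=1$ or $\beta=2/3$. Taylor's formula and the monotonicity of $|f''|$ show that
\[
w=|\bar g_hf'(\bar g_h)|+\bar g_h^2\max_\pm|f''((1\pm\delta_0)\bar g_h)|
\]
is admissible. By \eqref{eq:embed}, $\|w\|_{0,q,A}\le C$ for $A\ge1/2$.

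Under (H3), Assumption~\ref{asu:outer} holds with $p=2$ and some $A\in[1/2,1)$. Then $\Lambda(\beta)=\frac23(1+\beta)$, which is $4/3$ or $10/9$. Under the alternative hypothesis, it holds with $p=1$ by \eqref{eq:HK} and \eqref{eq:embed}. The third entry of \eqref{eq:Lambda} is then $1+\beta/q$, which equals $\frac23(1+\beta)$ for the stated values of $q$.
\end{proof}
The last row of Table~\ref{tab} is case (S) with $r=s=1$, $t=0$, and $p=q=u=2$. If instead $t=1$, the exponent is $2/3$ in case (E) and $\max\{2/3,\gamma/\eta\}$ in case (S).

\subsection{Lower bounds on the work}
We now consider arbitrary randomized algorithms. They may choose $\by$, $\bx$, $h$, and the stopping time adaptively, and may process the observed values in any way. The lower bound rests on the following lemma, proved in Appendix~\ref{app:search}.

\begin{lem}[Sum of hidden signs]\label{lem:search}
Consider $K$ groups of $J$ cells each. In group $i$, one cell contains a sign $\omega_i\in\{-1,1\}$ and the others are empty. A query reveals the content of one cell. Let $S=\sum_i\omega_i$. Suppose that, on every configuration with $|S|\le8\sqrt K$, an adaptive randomized algorithm estimates $S$ with mean square error at most $K/9$ and makes at most $n$ queries in expectation. Then $n\ge2^{-16}KJ$.
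\end{lem}

\begin{prop}[Optimality of the exponent]\label{prop:lower}
Let $f$ be Lipschitz continuous on $\mathbb R$ and smooth near a point $g_0$ with $f'(g_0)\ne0$. In each of the cases {\rm(E)}, {\rm(W)}, and {\rm(S)}, there are constants $b,b_1,\delta_0,c$ with the following property for all small $TOL$. Any algorithm with RMSE at most $TOL$ on all integrands satisfying Assumption~\ref{asu:disc} has work at least $c\,TOL^{-\Lambda^*}$ on one of them.
\end{prop}
\begin{proof}
Fix a nonnegative $\psi\in C_c^\infty(0,1)$ with $\int\psi=1$. For integers $N,M\ge1$, $0\le j<N$, and $0\le m<M$, let
\[
\psi_j(\by)\coloneqq\psi(N(4y_1-1)-j),\qquad\phi_m(\bx)\coloneqq M^{1/u-s}\psi(Mx_1-m),\qquad\tau\coloneqq\textstyle\int\phi_m=M^{-\sigma}.
\]
With a small constant $c_0$ and arbitrary signs $\omega_j,\omega$, consider the two families
\begin{align}
g&=g_0+c_0N^{-t}\sum_{j}\omega_j\psi_j(\by)\phi_{m_j}(\bx),&&\text{where }\tau\le N^{t-r},\label{eq:dense}\\
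g&=g_0+c_0N^{1/q-t}\,\omega\,\psi_j(\by)\phi_m(\bx),&&\text{where }\tau\le N^{t-r+\rho}.\label{eq:sparse}
\end{align}
Appendix~\ref{app:verify} shows that they satisfy Assumptions~\ref{asu:outer} and~\ref{asu:inner} with constants independent of $N$ and $M$. We regard the pairs $(j,m)$ as cells. For \eqref{eq:dense}, put $K=N$, $J=M$, and $a=N^{-t}\tau$. For \eqref{eq:sparse}, put $K=1$, $J=NM$, and $a=N^{1/q-t}\tau$. In both families $Ka\le1$, and any value of $g$ is determined by one query.

The function $\bar g-g_0$ consists of $K$ disjoint signed bumps $\pm c_0a\psi_j$. Hence $I(g)=I_0+\Delta S$, where $S$ is the sum of the signs and
\begin{align*}
\Delta&=\frac1{8N}\int_0^1\big[f(g_0+c_0a\psi)-f(g_0-c_0a\psi)\big],\\
I_0&=f(g_0)+\frac K{8N}\int_0^1\big[f(g_0+c_0a\psi)+f(g_0-c_0a\psi)-2f(g_0)\big].
\end{align*}
For small $c_0$, we have $|\Delta|\asymp a/N$ and $|I_0-f(g_0)|\le CKa^2/N\le C|\Delta|$. We use three choices of parameters:
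\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{llll}
\text{family}&\text{parameters}&|\Delta|\sqrt K\asymp&NM\asymp N\tau^{-\beta}\asymp\\ \hline
\eqref{eq:dense}&N=1&\tau&\tau^{-\beta}\\
\eqref{eq:dense}&M=\lceil N^{(r-t)\beta}\rceil&N^{-r-1/2}&N^{1+(r-t)\beta}\\
\eqref{eq:sparse}&M=\lceil N^{(r-t-\rho)\beta}\rceil&N^{-r-1+1/p}&N^{1+(r-t-\rho)\beta}
\end{array}
\]
In each row, choose the free integer so that $3\,TOL\le|\Delta|\sqrt K\le C\,TOL$. An estimate of $I(g)$ with RMSE $TOL$ then yields an estimate of $S$ with mean square error at most $K/9$.

\emph{Case {\rm(E)}.} Lemma~\ref{lem:search} shows that $cNM$ evaluations are needed. The three rows give the three entries of $\Lambda(\beta)$.

\emph{Case {\rm(W)}.} If $|S|\le8\sqrt K$, then $|I(g)-f(g_0)|\le C_1TOL$ for a constant $C_1$. Let $h_*^\eta=C_1TOL$, and set $g_h=g_0$ for $h>h_*$ and $g_h=g$ for $h\le h_*$. Then (W) holds for all these configurations. Evaluations with $h>h_*$ require no query. By Lemma~\ref{lem:search}, the algorithm needs $cNM$ evaluations with $h\le h_*$, each of cost at least $c\,TOL^{-\gamma/\eta}$.

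\emph{Case {\rm(S)}.} Taking $g_h=g$ gives the exponent $\Lambda(\beta)$. To obtain $\Lambda(\gamma/\eta)$, take $M=1$ and replace $\phi_0$ by a constant $\tau\in(0,1]$. In the three rows, choose $\tau\asymp TOL$, $\tau=N^{t-r}$, and $\tau=N^{t-r+\rho}$. This leaves the orders of $|\Delta|\sqrt K$ unchanged. Set $g_h=g_0$ for $h^\eta>\tau$ and $g_h=g$ otherwise; Appendix~\ref{app:verify} verifies (S). By Lemma~\ref{lem:search}, the algorithm needs $cN$ evaluations, each of cost at least $\tau^{-\gamma/\eta}$. The product $N\tau^{-\gamma/\eta}$ is the last column of the table with $\gamma/\eta$ in place of $\beta$. Since $\Lambda$ is nondecreasing, the claim follows.
\end{proof}

\begin{rmk}[Optimality of Table~\ref{tab}]
Let $r=s=1$, $t=0$, and $g_0=1$. The functions \eqref{eq:dense} and their approximations $g_h$ take values near $1$, so the argument applies to $f=\log$. They satisfy {\rm(H1)}, with $V_{\rm GHK}$ if $u=2$, and {\rm(H2)} for every $q$. The mixed first derivatives of $F$ are uniformly bounded. These functions therefore lie in the classes of Table~\ref{tab}, with uniform values of all constants that enter the error bounds of \cite{Bar23}. No exponent in the last column of the table can be lowered.
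\end{rmk}

When $p=q=2$, case (b) of Step~3 is empty and no threshold $\lambda$ is used. For $p<2$, the next result shows that nonlinear processing is in general unavoidable. A \emph{linear rule} has the form $\sum_ia_ig(\by_i,\bx_i)$, where the number of terms, the nodes, and the weights are random but do not depend on $g$. Suppose that $f$ is the identity on an interval containing the values of $g$. Then the estimators of \cite{Bar23,Bar24} with preassigned sample sizes are linear rules, whatever point sets they use.

\begin{prop}[Lower bound for linear rules]\label{prop:linear}
Let $f(z)=z$ on $[0,2]$. Consider the integrands with values in $[0,2]$ that satisfy {\rm(E)} with $V=w=1$, $\delta_0=1/2$, and sufficiently large $b,b_1$. For small $TOL$, a linear rule with RMSE at most $TOL$ on this class has work at least
\[
c\,TOL^{-\frac{1+(r-t-\mu)\beta}{r+1-1/p}} .
\]
For $r=s=p=1$ and $t=0$, the exponent is $3/2$ if $u=1$ and $4/3$ if $u=2$. On the same classes, the TML estimator attains $4/3$ and $10/9$.
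\end{prop}
\begin{proof}
Let $\hat\phi\ge0$ be smooth and supported in $(-1,1)$, with $\sum_{i\in\mathbb Z}\hat\phi(\cdot-i)=1$. For $0\le m<M$, put $\hat\phi_m(\bx)\coloneqq\sum_{i\equiv m\,({\rm mod}\,M)}\hat\phi(Mx_1-i)$. Then
\[
\sum_m\hat\phi_m=1,\qquad\int\hat\phi_m=1/M,\qquad\|\hat\phi_m\|_{s,u}\le CM^{s-1/u}.
\]
Let $\cl E$ be the error of the rule as a linear functional, that is, the integral over $(\by,\bx)$ minus the rule. With $\psi_j$ as above, set $E_{jm}\coloneqq\cl E(\psi_j\hat\phi_m)$ and $E_j\coloneqq\cl E(\psi_j)=\sum_mE_{jm}$.

For small $c_0$, the class contains the constant $1$ and the functions $1+c_0\varphi$ with
\[
\varphi=N^{1/p-r}\psi_j\qquad\text{or}\qquad\varphi=N^{-t}M^{1/u-s}\sum_j\omega_j\psi_j\cdot(\hat\phi_{m_j}-1/M).
\]
Indeed, the first type has $v=0$ and $\|\varphi\|_{r,p,A}\le C$. The second has $\bar g=1$ and $\|\D^\ba_{\by}\varphi(\by,\cdot)\|_{s,u}\le C$ for $\ba\le t$. By linearity, $\E[\cl E(\varphi)^2]\le C\,TOL^2$ for all these $\varphi$. Sum this over $j$ for the first type. For the second, average it over independent uniform $\omega_j$ and $m_j$. We obtain
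\begin{equation}\label{eq:lin}
\E\sum_{j,m}E_{jm}^2=\frac1M\E\sum_jE_j^2+\E\sum_{j,m}\Big(E_{jm}-\frac{E_j}M\Big)^2\le\frac{C\,TOL^2}M\left(N^{2(r-\mu)}+N^{2t}M^{2\sigma}\right).
\end{equation}

Suppose that the work is at most $NM/8$. With probability at least $1/2$, there are at most $NM/4$ nodes. At most two of the functions $\psi_j\hat\phi_m$ are nonzero at any node. On this event, $E_{jm}=1/(4NM)$ for at least half of the pairs, so the left-hand side of \eqref{eq:lin} is at least $c/(NM)$. With $M=\lceil N^{(r-t-\mu)\beta}\rceil$, this gives $TOL\ge cN^{-(r+1-1/p)}$. That inequality fails if $N$ is a sufficiently small multiple of $TOL^{-1/(r+1-1/p)}$. For such $N$, the work exceeds $NM/8$, as claimed. The last assertion follows from Proposition~\ref{prop:work} with $q=6$.
\end{proof}

\section{Expected information gain estimation}\label{sec:EIG}
Consider observations $\bs G(\bs\theta)+\bs\varepsilon\in\mathbb R^{d_y}$, with $\bs\theta$ uniform on $[0,1]^{d_2}$ and Gaussian noise $\bs\varepsilon$. After whitening, $\bs\varepsilon$ is standard normal. Let $\Phi$ be the standard normal distribution function, applied componentwise. As in \cite[Section~4]{Bar23}, the EIG equals $-d_y/2-I$, where $f=\log$, $\by=(\by_1,\by_2)\in(0,1)^{d_2+d_y}$, and
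\[
g(\by,\bx)=\exp\left(-\tfrac12|\bs G(\by_1)+\Phi^{-1}(\by_2)-\bs G(\bx)|^2\right).
\]
This integrand is jointly regular, so we can take $t=r$.

\begin{cor}[Work for the EIG]\label{cor:EIG}
Let $\partial^\ba\bs G$ be continuous on $[0,1]^{d_2}$ for $\ba\le s$. Then the EIG can be estimated with RMSE $TOL$ and work $TOL^{-2/(2s+1)-o(1)}$.

Suppose instead that only approximations $\bs G_h$ of cost $h^{-\gamma}$ are available, with continuous derivatives satisfying $\sup|\partial^\ba(\bs G_h-\bs G)|\le Ch^\eta$ for $\ba\le s$. Then work $TOL^{-\max\{2/(2s+1),\,\gamma/\eta\}-o(1)}$ suffices.
\end{cor}
\begin{proof}
Take $r=t=s$, $p=q=u=2$, and $A=\delta_0=1/2$. Write $\bs\varepsilon=\Phi^{-1}(\by_2)$ and $\bs D=\bs G(\by_1)-\bs G(\bx)$. Then
\[
g=e^{-|\bs\varepsilon|^2/2}g^\circ,\qquad g^\circ\coloneqq\exp(-\bs\varepsilon\cdot\bs D-|\bs D|^2/2).
\]
The $n$th derivative of $\Phi^{-1}$ is a polynomial in $\Phi^{-1}$ divided by $\Phi'(\Phi^{-1})^n$. Also, $\min(z,1-z)\le C\Phi'(\Phi^{-1}(z))$. Hence $1/\int g^\circ\di\bx$ and all $\D_{\by}^\ba\partial_{\bx}^{\bs\nu}g^\circ$ with $\ba,\bs\nu\le s$ are bounded by $Ce^{C|\bs\varepsilon|}$. By the mean value theorem, the same derivatives of $g_h^\circ-g^\circ$ are bounded by $Ch^\eta e^{C|\bs\varepsilon|}$.

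On a box $B\in\cl B$, the Gaussian tail bound gives $|\bs\varepsilon|^2\le2\log(1/|B|)$. Since $F=-|\bs\varepsilon|^2/2+\log\int g^\circ\di\bx$, Assumption~\ref{asu:outer} follows. Choose $V=\bar g$. Then $H=F+\log(1+z)$, so $w$ can be taken constant. The factor $e^{-|\bs\varepsilon|^2/2}$ cancels in $v=g/\bar g-1$ and in $v_h=g_h/\bar g-1$. On the boxes retained in \eqref{eq:fold}, the bounds on $v$ and $v_h$ therefore hold with $b_1=Ce^{C\sqrt{\cl L}}=\epsilon^{-o(1)}$. Lemma~\ref{lem:inner} is used only on those boxes, and $b_1$ affects only the cost, through the factor $b_1^\kappa$. Proposition~\ref{prop:work} applies with $\beta=2/(2s+1)$ and $\Lambda(a)=\max\{a,2/(2s+1)\}$.
\end{proof}

The case $s=1$ is the order of smoothness required of the model in \cite{Bar23}. There, the exponent is $4/3+\gamma/\eta$, and in \cite{Bar24} it is $1+\gamma/\eta$. Chen, Helin, Hyv\"onen, and Suzuki \cite{Che25b} count forward solves only and obtain $1/\alpha+\gamma/\eta$ with QMC rules of order $\alpha$. Corollary~\ref{cor:EIG} replaces the sum by a maximum, at the price of a strong discretization rate. We do not claim optimality for the EIG, because the integrands in Proposition~\ref{prop:lower} are not Gaussian likelihoods.

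\section{Conclusion}\label{sec:conclusion}
The number $\Lambda^*$ in \eqref{eq:Lambdastar} is the exact worst-case work exponent of nested integration under Assumption~\ref{asu:disc}. Under the hypotheses of the rDLQMC estimator, it equals $4/3+\gamma/\eta$ or $10/9+\gamma/\eta$, and boundary growth with any exponent $A<1$ does not affect it. For outer integrands of bounded Hardy--Krause variation, the optimal exponent is attained with nonadaptive sampling, but not by linear rules. The additive term $\gamma/\eta$ is unavoidable under a weak discretization rate and can be reduced under a strong one. The results are asymptotic in $TOL$ for fixed dimensions. The constants and the powers of the logarithm grow with $d_1$ and $d_2$, and we have neither optimized them nor tested the estimator numerically.

\appendix
\section{Proof of Lemma~\ref{lem:surplus}}\label{app:surplus}
Let $1\le m\le r$. The functionals $\cl P-\int$ and $\cl P'$ annihilate polynomials of degree less than $m$. By Taylor's formula with integral remainder,
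\[
\cl P\varphi=\int_0^1\varphi+\int_0^1K_0\varphi^{(m)},\qquad\cl P'\varphi=\int_0^1K_1\varphi^{(m)},
\]
with kernels bounded uniformly in $U$. Apply these identities in each variable, and rescale to the cell $R_{\bk j}$ of the surplus. Each variable with $k_i\ge1$ contributes the $m$th power of its side length, and the other side lengths equal one. Thus
\begin{equation}\label{eq:Peano}
|c_{\bk j}(\varphi)|\le CN_\bk^{-m}\sum_{\ba\in\{0,m\}^d}\frac1{|R_{\bk j}|}\int_{R_{\bk j}}|\partial^\ba\varphi| .
\end{equation}
This holds for smooth $\varphi$, and by density whenever $\|\varphi\|_{m,1}<\infty$. Taking $m=r$ and using Jensen's inequality proves the bound in \eqref{eq:surplus}.

The series in \eqref{eq:surplus} converges absolutely by \eqref{eq:tail}. Its partial sum over $\bk\le n$ telescopes to the composite product rule with $2^n$ cells in each direction. That rule converges to $\int\varphi$ for continuous $\varphi$, since the weights of $\cl P$ are bounded and sum to one.

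For $t\ge1$, apply \eqref{eq:Peano} to $\xi$ with $m=t$. By Minkowski's inequality, $\E[c_{\bk j}(\xi)^2\mid\bs U]^{1/2}$ is at most $CN_\bk^{-t}$ times the mean of $W$ over $R_{\bk j}$. Jensen's inequality gives \eqref{eq:noise}. For $t=0$, the same quantity is at most $C\sum W(\bs z)$, where the sum runs over the nodes of $c_{\bk j}$. Each node lies in $R_{\bk j}$ and has a density bounded by $(2r)^d/|R_{\bk j}|$. Taking $q$th powers, expectations, and the average over $j$ gives \eqref{eq:noise}. \qed

\section{Proof of Lemma~\ref{lem:search}}\label{app:search}
Suppose that $n<2^{-16}KJ$. Draw all positions and signs independently and uniformly. We may assume that the algorithm stops once its data exclude every configuration with $|S|\le8\sqrt K$. We modify it in two ways: it aborts with output $0$ if it is about to exceed $KJ/16$ queries, and its output is projected onto $[-8\sqrt K,8\sqrt K]$.

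If $|S|\le8\sqrt K$, it aborts with probability at most $2^{-12}$ by Markov's inequality, and the projection does not increase the error. If $|S|>8\sqrt K$, the error is at most $2|S|$. Since $\E S^4\le3K^2$, the average squared error is at most
\[
\frac K9+2^{-12}\cdot64K+\frac{4\,\E S^4}{64K}\le\frac K9+\frac K{64}+\frac{3K}{16}<\frac K2 .
\]

Let $T_i$ be the number of queries that the modified algorithm makes in group $i$. Fix its internal randomness and the contents of the other groups. Until the sign of group $i$ is found, the algorithm visits the cells of that group in a fixed order. Its first $\lfloor J/4\rfloor$ queries in the group therefore find the sign with probability at most $1/4$. By Markov's inequality, the sign is found with probability at most $1/4+4\E T_i/J$. Since $\sum_iT_i\le KJ/16$, the expected number of signs that remain hidden is at least $K/2$.

Given all positions, the internal randomness, and the answers received, the hidden signs are independent and uniform. The average squared error is hence at least $K/2$, a contradiction. \qed

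\section{Verification of the assumptions for the test integrands}\label{app:verify}
The functions $\psi_j$ depend only on $y_1$. Their supports are disjoint and lie in $[1/4,1/2]$, which is one of the intervals defining $\cl B$. We have $\|\phi_m\|_{s,u}\le C$, also when $\phi_0$ is replaced by a constant $\tau\le1$. We take $c_0$ and $\delta_0$ so small that $f$ is differentiated only in the neighborhood of $g_0$ where it is smooth.

\emph{Assumption~\ref{asu:outer}.} The amplitude of the bumps satisfies $a\le N^{-r}$ in \eqref{eq:dense} and $a\le N^{1/p-r}$ in \eqref{eq:sparse}. In particular, $a\le1$, and the chain rule gives $|\partial_{y_1}^n(F-f(g_0))|\le CaN^n$ for $0\le n\le r$. This function vanishes outside a fraction $K/N$ of $[1/4,1/2]$. Hence $\|F-f(g_0)\|_{r,p,A}\le CaN^r(K/N)^{1/p}\le C$.

\emph{Assumption~\ref{asu:inner} for \eqref{eq:dense}.} Take $V=1$ and $v=g-\bar g$. Then $\|\partial_{y_1}^nv(\by,\cdot)\|_{s,u}\le CN^{n-t}\le C$ for $n\le t$. The derivatives of $\bar g$ up to order $t\le r$ are bounded, so $w$ can be taken constant.

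\emph{Assumption~\ref{asu:inner} for \eqref{eq:sparse}.} Take
\[
V=N^{1/q-t}\psi_j,\qquad v=c_0\omega(\phi_m-\tau),\qquad w=CN^{1/q}\mathbf 1_{\operatorname{supp}\psi_j}.
\]
Then $v$ does not depend on $\by$, and $\|v\|_{s,u}$ and $\|w\|_{0,q,A}$ are bounded. For $t=0$, the bound on $H$ follows from the Lipschitz continuity of $f$. For $t\ge1$, the function $V$ is bounded and $\partial_z^iH=V^if^{(i)}(\bar g+zV)$. For $i\ge1$, this is at most $CN^{1/q-t}$ in absolute value and vanishes outside the support of $\psi_j$. Each derivative in $y_1$ multiplies the bound by at most $CN$, and at most $t$ derivatives are taken.

\emph{Condition {\rm(S)}.} If $M=1$ and $\phi_0=\tau$, then $g=\bar g$ and $v=0$. For $h^\eta\le\tau$, take $v_h=0$. For $h^\eta>\tau$, the identity $g_0=\bar g+Vv_h$ holds with $v_h=-c_0N^{-t}\tau\sum_j\omega_j\psi_j$ in \eqref{eq:dense} and with $v_h=-c_0\omega\tau$ in \eqref{eq:sparse}. In both cases, $\|\D_{\by}^\ba v_h(\by,\cdot)\|_{s,u}\le C\tau\le Ch^\eta$ for $\ba\le t$. \qed

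\end{document}
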